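# Noise Statistics Oblivious Robust Regression With Arbitrary Designs and Imprecise Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms correct a constant fraction of arbitrarily placed outliers only under strong conditions on the design matrix. For general designs the problem is NP-hard. This article shows that the hardness depends on the outlier values being chosen precisely, and determines how much imprecision removes it. Suppose that the errors are independent and that no nonzero error value can be predicted to relative precision $\rho$. For example, arbitrary outlier values may be perturbed by a relative amount of order $\rho$. We give a polynomial time algorithm that, for every $n\times p$ design and every set of $k_g$ outlier positions, fits most observations to within a constant multiple of the inlier noise level, provided that $k_g+p\cdot\mathrm{polylog}\le c\rho n$. It is not given the noise variance, $k_g$ or $\rho$. Without inlier noise it recovers the regression vector exactly under a rank condition alone. Conversely, achieving any fixed multiple of the noise level is NP-hard once $k_g/n$ is a large enough multiple of $\rho$. Hence the outlier fraction that can be handled efficiently at this accuracy on all designs is $\Theta(\rho)$.

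## I. Introduction

Robust regression algorithms fall into two families. Least median of squares (LMedS) [3] and random sample consensus (RANSAC) [4] work for essentially any design, but their cost grows exponentially with the number of predictors. Convex and greedy methods are fast, but their guarantees need conditions on the design that are impractical to check. Many of them also need the noise variance or the number of outliers.

Kallummil and Kalyani [1] used residual ratios to remove the need for these noise statistics from the greedy algorithm GARD [2]. They retained its design condition and noted that the range of problem sizes satisfying it had not been characterized. This article asks when a fast algorithm can do without both the noise statistics and the design condition.

### A. Notations used in this article

The $i$th row of $\mathbf X$ is $\mathbf x_i^T$, and $\mathbf X_{\mathcal J,:}$ consists of the rows indexed by $\mathcal J$. We write $[n]=\{1,\dots,n\}$, and $|\mathcal J|$ for cardinality. For positive definite $\mathbf A$, $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^T\mathbf A\mathbf v$. The ellipsoid $(\mathbf c,\mathbf A)$ is $\{\boldsymbol\theta:\|\boldsymbol\theta-\mathbf c\|_{\mathbf A}\le1\}$, and its *width* along $\mathbf x$ is $\|\mathbf x\|_{\mathbf A^{-1}}$. The function $\psi$ clips its argument to $[-1,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

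### B. Linear regression models with sparse outliers

We consider
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e,\qquad \mathbf e=\mathbf w+\mathbf g,\tag{1}$$
where $\mathbf X\in\mathbb R^{n\times p}$, $n>p$, $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\sigma\ge0$. The outlier vector $\mathbf g$ vanishes outside a set $\mathcal S_g$ of size $k_g$.

The objects $\mathbf X$, $\boldsymbol\beta$ and $\mathcal S_g$ are fixed and arbitrary. In particular, an adversary may choose the predictors of the outlying observations. A bound $R\ge\|\boldsymbol\beta\|_2$ is known. It can be very loose, since the statistical guarantees depend on it only through $\log\log R$.

### C. Prior art on robust regression with sparse outliers

*Restricted designs.* Least absolute deviation (LAD) [5], hard thresholding [6] and sum of squares methods [7] tolerate a constant fraction of outliers under isometry, subset conditioning or moment assumptions.

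The guarantees in [1], [2] require $\delta_{k_g}^2<g_{\min}/(2\|\mathbf g\|_2)$. Here $g_{\min}$ is the smallest outlier magnitude, and $\delta_{k_g}$ is the cosine of the smallest angle between the column space of $\mathbf X$ and a $k_g$ dimensional coordinate subspace. Since $\delta_{k_g}^2\ge k_g/n$ and $g_{\min}/\|\mathbf g\|_2\le k_g^{-1/2}$, this condition forces $k_g<n^{2/3}$ on every design.

*Arbitrary designs and positions.* RANSAC runs in polynomial time when $k_g/n=O(\log n/p)$. For any constant $\eta>0$, it is NP-hard to satisfy an $\eta$ fraction of a system of rational linear equations even when a $1-\eta$ fraction can be satisfied [8]. See also [9].

*Random positions.* If each observation is corruptible independently with probability below $1/2$, then LAD after a radial isotropic transformation gives exact recovery from $\tilde O(p^3)$ noiseless samples [10]. Approximate recovery with noise is treated in [11]. These results rely on inliers being in the majority throughout the predictor space.

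*Random values.* Independent symmetric errors can be handled on well spread designs [12], [13] and on sub-Gaussian designs [14]. Smoothed analysis [15] has been applied to robust subspace recovery by perturbing entire data points [16]. In the present article the design is never perturbed.

To our knowledge, no earlier polynomial time algorithm corrects a constant fraction of arbitrarily placed outliers on an arbitrary design, even when their values are independent $\mathcal N(1,1)$ variables.

### D. Contribution of this article

We introduce a condition on the errors, called $\rho$-diffuseness, which allows outliers of any size and of a common sign. Under this condition we prove two results.

1. An outlier fraction $c\rho$ can be corrected on every design from a number of observations nearly linear in $p$, with no knowledge of $\sigma$, $k_g$ or $\rho$ (Theorem 3, Corollaries 1 and 2).
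2. At an outlier fraction $C\rho$, reaching the same accuracy is NP-hard (Theorem 4).

The algorithm borrows clipped innovations from robust filtering [17], ellipsoid combination from set membership estimation [18], the log determinant potential from online learning [19], and randomly shifted rounding from [20]. The new ingredients are a gate that widens after each rejection, which caps the expected damage done by a diffuse outlier, and a schedule for reusing observations. The hardness proof adapts the equations of [8] and the smooth label cover decoding of [21], [22].

### E. Organization of this article

Section II defines diffuse errors. Sections III–V develop the algorithm in three layers. Section VI gives the hardness result. Proofs of the theorems are in the appendices.

## II. Diffuse Errors

Throughout, $0<\rho\le1/8$.

**Definition 1.** A random variable $e$ is *$\rho$-diffuse* if, for every $u\ne0$,
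$$\mathbb P(|e-u|\le\rho|u|)\le\tfrac12\,\mathbb P(|e|\le2|u|).\tag{2}$$

In words, a nonzero guess $u$ is accurate to relative precision $\rho$ at most half of the time, even given that $|e|\le 2|u|$. The property is preserved by mixtures and by decreasing $\rho$.

**Lemma 1.** *A random variable $e$ is $\rho$-diffuse in each of these cases.*

*a) $e\sim\mathcal N(\mu,\varsigma^2)$ with $\varsigma\ge8\rho|\mu|$.*

*b) $e$ is symmetric about zero.*

*c) $\mathbb P(e=0)\ge1/2$.*

*Proof:* See Appendix A.

Our main example is the following. An adversary chooses $\mathbf X$, $\boldsymbol\beta$, $\mathcal S_g$ and values $\mu_i$. The outliers are then $g_i=\mu_i(1+8\rho\xi_i)$, with independent standard Gaussian $\xi_i$. By Lemma 1, all the errors in (1) are $\rho$-diffuse. Outliers with random signs, as in the synthetic comparisons of [1], are covered with $\rho=1/8$.

Diffuseness does not rescue LAD. Let the rows be small generic perturbations of the $p$ coordinate vectors, $n/p$ of each. Take $\mathbf w=\mathbf 0$, and put $\mathcal N(1,1)$ outliers on all rows near the first coordinate vector. As the perturbation vanishes, the rows become radially isotropic, yet the LAD error in the first coordinate approaches a median of the outliers. The outlier fraction here is only $1/p$.

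For a tolerance $\epsilon>0$, our bounds involve
$$\mathcal K(\epsilon)=\sum_{i=1}^n\mathbb E\min\Big(\frac{|e_i|}{\epsilon},\frac1\rho\Big).$$
In model (1),
$$\mathcal K(\epsilon)\le n\sigma/\epsilon+k_g/\rho.\tag{3}$$
Theorems 1–3 do not use the decomposition $\mathbf e=\mathbf w+\mathbf g$.

## III. Residual Ratio Gating

Residual ratio gating (RRG), given in Table I, maintains an estimate $\mathbf b$ and a precision matrix $\mathbf Q$. It divides each residual by the current uncertainty along the corresponding row. A ratio of magnitude at most one reduces that uncertainty. A larger ratio increases it, at twice the rate.

**TABLE I: RRG**

> **Input:** An ellipsoid $(\mathbf c,\mathbf A)$, observations $(\mathbf x_j,\tilde y_j)$ and floors $\phi_j>0$ for $j\in[m]$, and $\rho$.
>
> **Initialization:** $\mathbf b=\mathbf c$, $\mathbf Q=\mathbf A$, $d_j=\|\mathbf x_j\|_{\mathbf A^{-1}}$. For $j=1,\dots,m$, perform Steps 1–4.
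>
> **Step 1 (optional projection):** Replace $\mathbf b$ by the point closest to it in $\|\cdot\|_{\mathbf Q}$ of the slab $\{\boldsymbol\theta:|\mathbf x_j^T(\boldsymbol\theta-\mathbf c)|\le d_j\}$.
>
> **Step 2:** Set $\tau_j=\max(\|\mathbf x_j\|_{\mathbf Q^{-1}},\phi_j)$ and $r_j=(\tilde y_j-\mathbf x_j^T\mathbf b)/\tau_j$.
>
> **Step 3:** Set $\chi_j=\rho/4$ if $|r_j|\le1$, and $\chi_j=-\rho/2$ otherwise. Update $\mathbf Q\leftarrow\mathbf Q+\chi_j\mathbf x_j\mathbf x_j^T/\tau_j^2$.
>
> **Step 4:** Update $\mathbf b\leftarrow\mathbf b+\psi(r_j)\mathbf Q^{-1}\mathbf x_j/(4\tau_j)$.
>
> **Output:** $(\mathbf b,\mathbf Q)$.

Call observation $j$ *flagged* if, in Step 2, $\|\mathbf x_j\|_{\mathbf Q^{-1}}\ge\phi_j$ or $|r_j|>1$. An unflagged observation is predicted to within $\phi_j$.

**Theorem 1.** *Let $\|\boldsymbol\beta-\mathbf c\|_{\mathbf A}\le1$ and $m\le n$. Let $e_1,\dots,e_m$ be independent, and let $\tilde y_j$ be a function of $e_j$ with $|\tilde y_j-\mathbf x_j^T\boldsymbol\beta-e_j|\le\phi_j/n$. Assume that*
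$$\mathbb P(|e_j-u|\le\rho|u|)\le1/2\tag{4}$$
*for all $u\neq0$. If the projection is used, assume this only for $0<|u|\le2d_j$. Put*
$$K=\sum_j\mathbb E\min(|e_j|/\phi_j,1/\rho),\qquad \Lambda=\log\Big(1+\sum_jd_j^2/\phi_j^2\Big).$$

*a) After any fixed number of observations, $\mathbb E\|\mathbf b-\boldsymbol\beta\|_{\mathbf Q}^2\le3+6K$.*

*b) The expected number of flagged observations is at most $108+216K+8p\Lambda/\rho$.*

*Proof:* See Appendix B.

An outlier does lasting damage when it confirms an estimate that is far more wrong than $\mathbf Q$ indicates. To do so, it must fall in a gate that is narrow compared with its own size. By (4) this happens at most half of the time, and the rejections more than compensate. Each outlier therefore costs $O(1/\rho)$ flags on average, whatever its size or leverage.

## IV. Reusing Observations

The term $p\Lambda$ in Theorem 1 is proportional to the number of bits of accuracy required. Exact recovery on an ill conditioned design can require order $p$ bits or more, so a single pass gives only a quadratic sample bound. Repeating the pass does not help directly, because an outlier that has been seen is no longer unpredictable.

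Recycled RRG (R-RRG) overcomes this by maintaining an ellipsoid containing $\boldsymbol\beta$. Rounding hides errors that are far below the current width. Once the width along a row has shrunk enough, every error that was not hidden can be recognized and screened out. The remaining observations can then be used again.

Rows whose widths stop shrinking would be exhausted by this process, so some observations are held in reserve. For a round $t\ge1$, let its *level* $l(t)$ be the largest $l$ such that $2^l$ divides $t$, and let its *parent* be $t'=t-2^{l(t)}$. Each level has its own observations. All earlier rounds of level $l(t)$ precede $t'$, and there are none if $t'=0$.

**TABLE II: R-RRG**

> **Input:** $\mathbf X,\mathbf y,R,\epsilon,\rho$.
>
> **Initialization:** Set
> $$\kappa=2+R\max_i\|\mathbf x_i\|_2/\epsilon,\qquad J=\lceil\log_2(1+2\log_2\kappa)\rceil,$$
> $$T=2^J-1,\qquad M=16Tn^2,\qquad N=\lfloor n/(4J+2)\rfloor.$$
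> Return $\mathbf 0$ if $N=0$. Otherwise draw $2J+1$ disjoint random groups of $2N$ observations: two for each level $0,\dots,J-1$, and one final group. Set $\mathbf c^1=\mathbf 0$ and $\mathbf A^1=R^{-2}\mathbf I$. Write $d_i^s=\|\mathbf x_i\|_{(\mathbf A^s)^{-1}}$.
>
> Round $t=1,\dots,T$ consists of passes $s=2t-1$ and $s=2t$, which use the first and second group of level $l(t)$ respectively. Each pass performs Steps 1–4.
>
> **Step 1:** Draw $U,U'$ independently and uniformly from $[1,2]$. Retain the members $i$ of the group that satisfy all of
> - (i) $d_i^s\ge M^{18}\epsilon$;
> - (ii) $t'=0$ or $d_i^s\le M^{-21}d_i^{2t'-1}$;
> - (iii) $|y_i-\mathbf x_i^T\mathbf c^s|\le UMd_i^s$.
>
> **Step 2:** For retained $i$, let $\tilde y_i$ be the point of $M^{-16}d_i^s(\mathbb Z+U')$ nearest to $y_i$. Set $\phi_i=M^{-15}d_i^s$.
>
> **Step 3:** Order the group at random and draw $j^*$ uniformly from $[N]$. Run RRG with projection, starting from $(\mathbf c^s,\mathbf A^s)$, on the retained members in the first $j^*-1$ positions. Let $(\mathbf b,\mathbf Q)$ be the output.
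>
> **Step 4:** Set
> $$\mathbf A^{s+1}=(1-M^{-1})\mathbf A^s+M^{-3}\mathbf Q,$$
> $$\mathbf c^{s+1}=(\mathbf A^{s+1})^{-1}\big[(1-M^{-1})\mathbf A^s\mathbf c^s+M^{-3}\mathbf Q\mathbf b\big].$$
>
> **Final pass ($s=2T+1$):** Retain the members of the final group with $d_i^s\le M^{20}\epsilon$. Perform Step 3 with $\tilde y_i=y_i$, $\phi_i=\epsilon$ and no projection.
>
> **Output:** $\hat{\boldsymbol\beta}=\mathbf b$.

**Theorem 2.** *Let $\mathbf X$ be arbitrary and let the errors be independent and $\rho$-diffuse. With $\ell=\log_2(2n\log_2\kappa)$, the output of R-RRG satisfies*
$$\mathbb E\,\big|\{i:|y_i-\mathbf x_i^T\hat{\boldsymbol\beta}|>\epsilon\}\big|\le C\Big(\mathcal K(\epsilon)+\frac{p\ell^3}{\rho}\Big).$$

*Proof:* See Appendix C.

When $\mathbf w=\mathbf 0$, the bound is $O((k_g+p\ell^3)/\rho)$. For fixed $\rho$ and $k_g\ge p\ell^3$, the expected number of equations violated by more than $\epsilon$ is thus within a constant factor of $k_g$.

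## V. Noise Statistics Oblivious Operation

R-RRG needs $\epsilon$ and $\rho$. Oblivious RRG (O-RRG) tries a grid of values and compares the resulting fits. Its inputs are a trimming fraction $\alpha\in(0,1/4]$, which can be fixed at $1/4$, and a numerical resolution $\epsilon_0>0$. From now on, $\kappa$ and $\ell$ are evaluated at $\epsilon=\epsilon_0$.

**TABLE III: O-RRG**

> **Input:** $\mathbf X,\mathbf y,R,\alpha,\epsilon_0$.
>
> **Step 1:** Draw $B=\lceil2\log_2(2n)\rceil$ disjoint random blocks of $\lfloor n/B\rfloor$ observations.
>
> **Step 2:** Run R-RRG on each block, for each power of two $\rho'\in[1/(2n),1/8]$ and each tolerance $\epsilon'=2^j\epsilon_0\le2\|\mathbf y\|_\infty$ with $j\ge0$.
>
> **Output:** Among these estimates and $\mathbf 0$, one that minimizes the $(\lfloor\alpha n\rfloor+1)$th largest absolute residual on the full data.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf X$ be arbitrary and let the errors be independent and $\rho$-diffuse. Let $\epsilon\ge\epsilon_0$ satisfy*
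$$C_0\big(\mathcal K(\epsilon)+p\ell^4/\rho\big)\le\alpha n.$$
*Then, with probability at least $1-1/n$, at most $\alpha n$ residuals of the O-RRG estimate exceed $2\epsilon$ in magnitude.*

*Proof:* See Appendix D.

### A. Implications for estimation performance

Let $\lambda(m)=\min_{|\mathcal J|\ge n-m}\sigma_{\min}(\mathbf X_{\mathcal J,:})$.

**Corollary 1.** *In model (1), let the errors be independent and $\rho$-diffuse, and suppose that*
$$k_g+p\ell^4\le c\,\alpha\rho n.$$
*With probability at least $1-2/n$, all but $\alpha n$ residuals of O-RRG have magnitude at most $C(\sigma/\alpha+\epsilon_0)$, and*
$$\lambda(2\alpha n)\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\sqrt n\,(\sigma/\alpha+\epsilon_0).$$

*Proof:* By (3), Theorem 3 applies with $\epsilon=\epsilon_0+2C_0\sigma/\alpha$. Let $\mathcal J$ consist of the inliers whose residuals have magnitude at most $2\epsilon$. Then $|\mathcal J|\ge n-2\alpha n$ and
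$$\|\mathbf X_{\mathcal J,:}(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_2\le\|\mathbf w\|_2+2\epsilon\sqrt n.$$
Finally, $\mathbb P(\|\mathbf w\|_2>2\sigma\sqrt n)\le e^{-n/2}\le1/n$. ∎

For comparison, least squares with a known outlier support has the bound $\|\mathbf w\|_2/\lambda(k_g)$. The conditioning of $\mathbf X$ enters Corollary 1 in the same way, as a noise amplification factor. It does not limit the number of outliers.

**Corollary 2.** *Let $\mathbf w=\mathbf 0$ and let the outliers be independent and $\rho$-diffuse. Let $\mathbf X$ and $\boldsymbol\beta$ be rational, with total bit length at most a known $L\ge n$. Suppose that every $\lceil n/2\rceil$ rows of $\mathbf X$ have rank $p$ and that $k_g+p\log^4L\le c\rho n$. Then $\boldsymbol\beta$ and $\mathbf g$ can be recovered exactly in polynomial time with probability at least $1-2/n$.*

*Proof:* We have $\lambda(n/2)\ge2^{-\mathrm{poly}(L)}$. Take $\alpha=1/4$, $R=2^L$ and a sufficiently small $\epsilon_0=2^{-\mathrm{poly}(L)}$. Then $\ell=O(\log L)$, and Corollary 1 gives an error below $2^{-2L-1}$. Continued fractions recover each coordinate of $\boldsymbol\beta$, and $\mathbf g=\mathbf y-\mathbf X\boldsymbol\beta$. ∎

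### B. Computational complexity

As in [1], we count real arithmetic operations. RRG needs $O(p^2)$ operations per observation, using rank one updates of $\mathbf Q^{-1}$. R-RRG therefore needs $O(np^2\log\kappa)$ operations. O-RRG multiplies this by at most $O(\log^2 n\,\log(2+\|\mathbf y\|_\infty/\epsilon_0))$.

## VI. A Matching Computational Limit

With $\alpha=1/4$ and $\epsilon_0\le\sigma$, Corollary 1 gives a median absolute residual of $O(\sigma)$ at an outlier fraction $c\rho$. LMedS achieves this at every fixed fraction below $1/2$, regardless of $\rho$. The next theorem shows that efficient algorithms cannot do the same.

**Theorem 4.** *Fix an integer $\Gamma\ge1$ and $0<\rho\le1/(480\Gamma)$. Consider instances of (1) with independent $\rho$-diffuse errors and $k_g\le480\Gamma\rho n$. Suppose that on all such instances a randomized polynomial time Turing machine returns, with probability at least $2/3$, an estimate for which at least half of the residuals have magnitude at most $\Gamma\sigma$. Then $\mathrm{NP}=\mathrm{RP}$.*

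*This holds even if $\sigma$ and $k_g$ are given, $\boldsymbol\beta\in\{0,1\}^p$, and $n$ exceeds any prescribed fixed power of $p$.*

*Proof:* See Appendix E.

For each sufficiently large constant $\Gamma$, the efficiently tolerable outlier fraction is therefore of order $\rho$. Neither knowledge of the noise statistics nor a polynomially larger sample changes this order.

**Remark 1.** In the hard instances all outliers are equal, and their imprecision comes from the Gaussian noise added to them. Theorem 4 does not cover $\mathbf w=\mathbf 0$, or accuracy factors $\Gamma$ of order $1/\rho$.

## VII. Conclusions and Future Directions

A relative imprecision $\rho$ in the errors allows an outlier fraction of order $\rho$ to be corrected efficiently on any design and without noise statistics. This order is optimal for accuracy proportional to the noise level.

The constants and logarithmic factors were not optimized, and the algorithms have not been tested numerically. It remains open whether $n=O(p)$ observations suffice, and whether a fraction much larger than $\rho$ can be corrected when the inliers are noiseless.

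## Appendix A: Proof of Lemma 1

Let $h=\rho|u|$, $I=[u-h,u+h]$ and $I'=[-2|u|,2|u|]$. In case b), the set $-I\subset I'$ is disjoint from $I$ and equally likely. In case c), the set $\{0\}\subset I'$ is disjoint from $I$ and at least as likely.

In case a) we may assume $\varsigma>0$. If $|u-\mu|\ge3h$, shift $I$ by $2h$ towards $\mu$. The new interval lies in $I'$, meets $I$ in one point, and is at least as likely.

If $|u-\mu|<3h$, then $|u|\le2|\mu|$, so $4h\le\varsigma$. The interval $[\mu-4h,\mu+4h]$ lies in $I'$ and is four times as long as $I$. The density on it is at least $e^{-1/2}>1/2$ times its maximum. Hence (2) holds. ∎

## Appendix B: Proof of Theorem 1

Let $V=\|\mathbf b-\boldsymbol\beta\|_{\mathbf Q}^2$. The slab in Step 1 contains $\boldsymbol\beta$. Thus the projection does not increase $V$, and it ensures $|\mathbf x_j^T(\mathbf b-\boldsymbol\beta)|\le2d_j$.

Fix $j$, condition on $e_1,\dots,e_{j-1}$, and drop the index $j$. At Step 2 define
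$$z=\frac{\mathbf x^T(\mathbf b-\boldsymbol\beta)}\tau,\qquad a=\frac{\tilde y-\mathbf x^T\boldsymbol\beta}\tau,\qquad \omega=\frac{\|\mathbf x\|^2_{\mathbf Q^{-1}}}{\tau^2}\le1.$$
Then $r=a-z$, and $\tau,z,\omega$ are fixed by the conditioning. Since $1+\chi\omega\ge1/2$, the updated matrix is positive definite. Writing $\psi=\psi(r)$, Steps 3 and 4 change $V$ by
$$\Delta V=\chi z^2+\frac{\psi z}2+\frac{\psi^2}{16}\cdot\frac{\omega}{1+\chi\omega}.$$
Therefore
$$\Delta V+\tfrac14\psi^2\le\chi z^2+G,\qquad G=\tfrac12\psi z+\tfrac38\psi^2.$$
Using $z=a-r$, $r\psi\ge\psi^2$ and $|\psi|\le1$ gives
$$G\le\tfrac12|a|-\tfrac18\psi^2,\qquad G\le\tfrac12|z|+\tfrac38.\tag{5}$$

**Case 1: $|z|\le2/\rho$.** If $|r|\le1$, then $|a|\le3/\rho$ and
$$\chi z^2\le\tfrac\rho2(a^2+\psi^2)\le\tfrac32|a|+\tfrac1{16}\psi^2.$$
If $|r|>1$, then $\chi z^2\le0$. In both situations (5) gives $\chi z^2+G\le2\min(|a|,3/\rho)$.

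**Case 2: $|z|>2/\rho$.** Put $u=z\tau$. The event $|r|\le1$ implies $|e-u|\le\tau+\phi/n\le2\tau<\rho|u|$. By (4) it has probability at most $1/2$, so $\mathbb E\chi\le-\rho/8$. By (5), $G\le\min(|a|/2,|z|)$. Since $|z|-\rho z^2/8\le2/\rho$,
$$\mathbb E[\chi z^2+G]\le\mathbb E[G-\rho z^2/8]\le\mathbb E\min(|a|/2,2/\rho).$$

Because $|a|\le|e|/\phi+1/n$, both cases give
$$\mathbb E\big[\Delta V+\tfrac14\psi^2\big]\le6\,\mathbb E\min(|e|/\phi,1/\rho)+2/n.$$
Initially $V\le1$. Summing over any initial segment of the observations yields
$$\mathbb EV+\tfrac14\sum_j\mathbb E\psi(r_j)^2\le3+6K,\tag{6}$$
which proves a).

Observation $j$ multiplies $\det\mathbf Q$ by $1+\chi_j\omega_j$. For either value of $\chi_j$,
$$\log(1+\chi_j\omega_j)\ge\rho\omega_j/8-\rho\,\psi(r_j)^2.$$
At all times $\mathbf Q\preceq\mathbf A+\sum_j\mathbf x_j\mathbf x_j^T/\phi_j^2\preceq e^\Lambda\mathbf A$. Hence
$$\sum_j\omega_j\le8p\Lambda/\rho+8\sum_j\psi(r_j)^2.$$
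A flagged observation has $\omega_j=1$ or $\psi(r_j)^2=1$. The number of flags is thus at most $8p\Lambda/\rho+9\sum_j\psi(r_j)^2$, and (6) proves b). ∎

## Appendix C: Proof of Theorem 2

We may assume $\rho\ge1/n$ and $N\ge1$, since otherwise the claimed bound exceeds $n$. Each of $J$, $\log M$ and $n/N$ is then $O(\ell)$.

### A. Preliminary results

Step 4 gives
$$d_i^{s+1}\le\min\big((1-M^{-1})^{-1/2}d_i^s,\ M^{3/2}\|\mathbf x_i\|_{\mathbf Q^{-1}}\big).\tag{7}$$
Since $(1-M^{-1})^{-T}\le2$,
$$d_i^{s_2}\le2d_i^{s_1}\quad\text{whenever }s_1\le s_2.\tag{8}$$

For each $s$ there is a vector $\mathbf v^s$ such that $\tilde d_i^s=|\mathbf x_i^T\mathbf v^s|$ satisfies
$$d_i^s\le\tilde d_i^s\le Md_i^s\quad\text{for all }i.\tag{9}$$
Indeed, draw $\mathbf v\sim\mathcal N(\mathbf 0,(\mathbf A^s)^{-1})$. For a nonzero row, $|\mathbf x_i^T\mathbf v|/d_i^s$ falls outside $[1/(4n),4n]$ with probability at most $1/(2n)$. Thus some draw works for all rows, and we take $\mathbf v^s=4n\mathbf v$. These vectors are used only in the analysis.

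Call a subset of $[n]$ *simple* if it is a Boolean combination of at most 16 sets of the form
$$\{i:\mathbf x_i^T\mathbf v+a_1e_i+a_2|e_i|>a_3\}.$$
By Sauer's lemma, for each $\mathbf e$ there are at most $e^{Cp\log n}$ simple sets.

**Lemma 2.** *Let $\mathcal H$ be a uniformly random subset of $[n]$ of size $m$, independent of $\mathbf e$. With maxima taken over simple sets, each of*
$$\max_{\mathcal S}\Big(|\mathcal S\cap\mathcal H|-\frac{2m}n|\mathcal S|\Big),\qquad\max_{\mathcal S}\Big(\frac m{2n}|\mathcal S|-|\mathcal S\cap\mathcal H|\Big)$$
*has expectation at most $Cp\log n$, and exceeds $Cp\log n+u$ with probability at most $e^{-u}$.*

*Proof:* Fix $\mathbf e$ and $\mathcal S$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [23, Theorem 4]. Hence
$$\mathbb Ee^{\pm|\mathcal S\cap\mathcal H|}\le\exp\big((e^{\pm1}-1)m|\mathcal S|/n\big).$$
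The exponential of each bracket therefore has expectation at most one. Sum over $\mathcal S$ and apply the inequalities of Jensen and Markov. ∎

Lemma 2 applies in particular to simple sets that depend on $\mathcal H$.

### B. An idealized run

Define an idealized run, using the same internal randomness, by making three changes to passes $s\le2T$.

1. Condition (iii) is replaced by $|e_i|\le UMd_i^s$.
2. If $|e_i|\le M^{-17}d_i^s$, Step 2 rounds $\mathbf x_i^T\boldsymbol\beta$ in place of $y_i$.
3. If $\|\mathbf b-\boldsymbol\beta\|_{\mathbf Q}^2>M^2$, the pass is *cancelled* and the ellipsoid is left unchanged.

Every ellipsoid in this run contains $\boldsymbol\beta$. Indeed, in an uncancelled pass, completing the square gives
$$\|\boldsymbol\beta-\mathbf c^{s+1}\|^2_{\mathbf A^{s+1}}\le(1-M^{-1})\|\boldsymbol\beta-\mathbf c^s\|^2_{\mathbf A^s}+M^{-3}\|\boldsymbol\beta-\mathbf b\|_{\mathbf Q}^2\le1.$$
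Relations (8) and (9) remain valid, and (7) holds in uncancelled passes. Let $\mathcal R_s$ be the retained set in pass $s\le 2T$, and put $\theta_i=UMd_i^s$.

**Lemma 3.** *In the idealized run, condition on all internal randomness, on $\mathcal R_s$, and on the errors outside $\mathcal R_s$. This determines the ellipsoids up to $(\mathbf c^s,\mathbf A^s)$. The errors in $\mathcal R_s$ are then independent, each with its original law conditioned on $|e_i|\le\theta_i$.*

*Proof:* Fix the internal randomness, and suppose that pass $s$, in round $t$, retains $\mathcal R$. Any earlier pass $s_1$ using the same group has $s_1<2t'-1$. By (ii) and (8), every $i\in\mathcal R$ satisfies
$$\theta_i\le2M^{-20}d_i^{2t'-1}\le4M^{-20}d_i^{s_1}\le M^{-17}d_i^{s_1}.$$
Thus pass $s_1$ treats all values of $e_i$ in $[-\theta_i,\theta_i]$ exactly as it treats zero. By induction over the passes, varying the errors in $\mathcal R$ within these intervals changes neither the earlier passes nor $\mathcal R_s$.

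Now fix a set $\mathcal R$, and let $\mathbf e^0$ be $\mathbf e$ with its entries in $\mathcal R$ set to zero. By the preceding paragraph, $\mathcal R_s(\mathbf e)=\mathcal R$ holds if and only if
$$\mathcal R_s(\mathbf e^0)=\mathcal R\quad\text{and}\quad|e_i|\le\theta_i(\mathbf e^0)\ \text{ for all }i\in\mathcal R.$$
In that case the two error vectors give the same ellipsoids up to $(\mathbf c^s,\mathbf A^s)$. Since $\mathbf e^0$ depends only on the errors outside $\mathcal R$, the claim follows from independence. ∎

For $0<|u|\le2d_i^s$ we have $2|u|\le\theta_i$. By (2), the conditioned laws in Lemma 3 therefore satisfy (4) in this range. Also,
$$|\tilde y_i-\mathbf x_i^T\boldsymbol\beta-e_i|\le\phi_i/M\le\phi_i/n.$$
So Theorem 1 applies conditionally to every idealized pass, with $\Lambda=O(\ell)$. Part a) gives $\mathbb E\|\mathbf b-\boldsymbol\beta\|^2_{\mathbf Q}\le3+6n/\rho\le M$. A pass is thus cancelled with probability at most $1/M$.

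Suppose that the actual and idealized runs agree before pass $s$. The left sides of the two versions of (iii) differ by at most $d_i^s$. The threshold is uniform on an interval of length $Md_i^s$, so the two tests disagree on a given $i$ with probability at most $1/M$. The random shift $U'$ gives the same bound for the two rounded responses.

The runs therefore ever disagree with probability at most $2T(2n+1)/M\le1/n$. This changes the expected count in Theorem 2 by at most one. From now on we analyse the idealized run.

### C. Progress in one pass

Say that $i$ *stalls* in pass $s$ if $\tilde d_i^{s+1}>M^{-12}\tilde d_i^s$. Relations (7) and (9) have two consequences.

- **(P1)** If $i$ does not stall, then $d_i^{s+1}\le M^{-11}d_i^s$.
- **(P2)** If $i$ stalls in an uncancelled pass, then $\|\mathbf x_i\|_{\mathbf Q^{-1}}\ge M^{-15}d_i^s$.

Let $\mathcal F_t$ be the set of indices that stall in at least one pass of round $t$, with $\mathcal F_0=\emptyset$. Define
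$$\mathcal O=\{i:|e_i|>M\epsilon\},\qquad\mathcal U=\{i\notin\mathcal O:\tilde d_i^{2T+1}>M^{20}\epsilon\}.$$
Since $M\ge1/\rho$,
$$\mathbb E|\mathcal O|\le\rho\,\mathcal K(\epsilon).\tag{10}$$
For a pass $s$ in round $t$, define the simple sets
$$\mathcal B_s=\{i\in\mathcal U\setminus\mathcal F_{t'}:i\text{ stalls in pass }s\},$$
$$\mathcal O_s=\{i\in\mathcal O:M^{-18}\tilde d_i^s<|e_i|\le2M^{-20}\tilde d_i^{2t'-1}\}.$$
The upper bound in $\mathcal O_s$ is omitted when $t'=0$. We claim that
$$\mathbb E|\mathcal B_s|\le\frac C\rho\big(p\ell^2+\mathbb E|\mathcal O_s|\big).\tag{11}$$

Let $\mathcal H_1$ and $\mathcal H_2$ be the first and last $N$ members of the ordered group. Each is a uniformly random $N$-subset of $[n]$, independent of $\mathbf e$. Imagine continuing RRG through position $N$, and let $W$ be its number of flags.

A retained $i$ with $|e_i|>M^{-17}d_i^s$ belongs to $\mathcal O_s$, by (9) and the three retention conditions. Every other retained $i$ has $|e_i|/\phi_i\le M^{-2}$. Theorem 1 b) and Lemma 2 therefore give
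$$\mathbb EW\le\frac C\rho\big(p\ell+\mathbb E|\mathcal O_s\cap\mathcal H_1|\big)\le\frac C\rho\Big(p\ell+\frac Nn\mathbb E|\mathcal O_s|\Big).\tag{12}$$

Let $i_j$ be the member in position $j$, and let $\mathbf Q_j$ be the precision matrix just before that position. Put
$$\mathcal D_j=\{i\in\mathcal R_s:\|\mathbf x_i\|_{\mathbf Q_j^{-1}}\ge\phi_i\}.$$
This set depends on the ordering only through its first $j-1$ positions, and the later positions are exchangeable. Hence $\mathbb E|\mathcal D_j\cap\mathcal H_2|=N\,\mathbb P(i_j\in\mathcal D_j)$ for $j\le N$. Averaging over $j^*$ gives
$$\mathbb E|\mathcal D_{j^*}\cap\mathcal H_2|=\sum_{j=1}^N\mathbb P(i_j\in\mathcal D_j)\le\mathbb EW.\tag{13}$$

Every group member $i\in\mathcal B_s$ is retained:

- Condition (i) holds by (8), because $d_i^{2T+1}>M^{19}\epsilon$.
- Condition (ii) holds because, when $t'>0$, (P1) and (8) give $d_i^s\le2M^{-22}d_i^{2t'-1}$.
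- Condition (iii) holds because $|e_i|\le M\epsilon\le d_i^s$.

By (P2), $\mathcal B_s\cap\mathcal H_2\subseteq\mathcal D_{j^*}$ unless the pass is cancelled. Thus $\mathbb E|\mathcal B_s\cap\mathcal H_2|\le\mathbb EW+1$. Lemma 2 gives
$$\mathbb E|\mathcal B_s|\le\frac{2n}N\big(\mathbb EW+1+Cp\log n\big),$$
and (12) proves (11).

### D. Summing over rounds

By definition,
$$\mathcal U\cap\mathcal F_t\subseteq(\mathcal U\cap\mathcal F_{t'})\cup\mathcal B_{2t-1}\cup\mathcal B_{2t}.$$
Iterate this along the chain $t,t',t'',\dots$, which has at most $J$ nonzero members.

Each index lies in $\mathcal O_s$ for at most four passes of this chain. To see this, let $i\in\mathcal O_{s_2}$ for a pass $s_2$ in round $t_2$, and let $s_1\le2t_2'-1$. By (8) and (9),
$$|e_i|\le4M^{-19}d_i^{s_1}\le M^{-18}\tilde d_i^{s_1},$$
so $i\notin\mathcal O_{s_1}$. Hence $i$ can occur only in one round of the chain and in its parent.

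Now (10) and (11) give, for every $t$,
$$\mathbb E|\mathcal U\cap\mathcal F_t|\le C\big(p\ell^3/\rho+\mathcal K(\epsilon)\big).$$
If $i\in\mathcal U$ avoids stalling in $m$ passes, then (P1) and the growth bound in (7) give
$$M^{19}\epsilon<d_i^{2T+1}\le2M^{-11m}R\|\mathbf x_i\|_2.$$
So $m\le\log_2\kappa\le T/2$, and $i$ belongs to at least $T/2$ of the sets $\mathcal F_t$. Consequently,
$$\mathbb E|\mathcal U|\le C\big(p\ell^3/\rho+\mathcal K(\epsilon)\big).\tag{14}$$

### E. The final pass

The responses of the final group have not been examined. Given the internal randomness and the other errors, Theorem 1 applies to this group with the original error laws and $\Lambda=O(\ell)$. The number $W$ of flags through position $N$ satisfies
$$\mathbb EW\le C\Big(\frac{p\ell}\rho+\frac Nn\mathcal K(\epsilon)\Big).$$
Consider the simple set
$$\mathcal B=\{i:|y_i-\mathbf x_i^T\hat{\boldsymbol\beta}|>\epsilon,\ \tilde d_i^{2T+1}\le M^{20}\epsilon\}.$$
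Its members in the final group are retained. Let $\mathcal D_j$ now consist of the retained members whose residual just before position $j$ exceeds $\epsilon$ in magnitude. If $i_j\in\mathcal D_j$, then $i_j$ is flagged, so (13) holds again. Hence $\mathbb E|\mathcal B\cap\mathcal H_2|\le\mathbb EW$, and Lemma 2 gives
$$\mathbb E|\mathcal B|\le C\big(p\ell^2/\rho+\mathcal K(\epsilon)\big).$$
Every index whose final residual exceeds $\epsilon$ in magnitude lies in $\mathcal B\cup\mathcal U\cup\mathcal O$. Together with (10) and (14), this proves the theorem. ∎

## Appendix D: Proof of Theorem 3

For large $C_0$, the hypothesis implies $\rho\ge1/n$ and $n\ge B$. Fix a power of two $\rho'\in(\rho/2,\rho]$ and a tolerance $\epsilon'=2^j\epsilon_0\in[\epsilon,2\epsilon)$. Replacing $(\rho,\epsilon)$ by $(\rho',\epsilon')$ at most doubles $\mathcal K$. Consider the runs with these parameters, whether or not Step 2 executes them.

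Condition on the blocks. At least half of them contribute at most $4\mathcal K(\epsilon)/B$ to the new value of $\mathcal K$. By Theorem 2 and Markov's inequality, each such block gives, with probability at least $1/2$, an estimate for which at most
$$C\big(\mathcal K(\epsilon)/B+p\ell^3/\rho\big)$$
residuals within that block exceed $\epsilon'$ in magnitude. These events are conditionally independent. At least one occurs, except with probability $2^{-B/2}\le1/(2n)$.

For any estimate, the set of indices with residual magnitude above $\epsilon'$ is simple. Apply Lemma 2 to every block with $u=\log(2nB)$. Except with a further probability $1/(2n)$, the estimate just found has at most
$$C\big(\mathcal K(\epsilon)+Bp\ell^3/\rho\big)\le\alpha n$$
such residuals on the full data, provided $C_0$ is large enough.

If $\epsilon'\le2\|\mathbf y\|_\infty$, this estimate is a candidate. Otherwise every residual of the candidate $\mathbf 0$ is below $\epsilon$ in magnitude. In both cases the selection rule gives the claim. ∎

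## Appendix E: Proof of Theorem 4

### A. Smooth label cover

An instance consists of a regular graph $(\mathcal V,\mathcal E)$, label sets $\mathcal L,\mathcal L'$, and a map $\pi_{fv}:\mathcal L\to\mathcal L'$ for each edge $f$ and endpoint $v$. A labelling $a(\cdot)$ satisfies $f=\{v,v'\}$ if $\pi_{fv}(a(v))=\pi_{fv'}(a(v'))$. We use the following result of [21], in the form stated in [22].

*For each $\zeta>0$ there is an integer $\nu$ such that, for every $\gamma>0$, it is NP-hard to distinguish satisfiable instances from instances in which every labelling satisfies less than a $\zeta$ fraction of the edges. The label sets have sizes depending only on $\zeta,\gamma$, and the instances have the following properties.*

- *Every fibre of every $\pi_{fv}$ has at most $\nu$ elements.*
- *For each $v$ and labels $a\ne a'$, at most a $\gamma$ fraction of the edges $f$ at $v$ have $\pi_{fv}(a)=\pi_{fv}(a')$.*
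- *Any fraction $\delta$ of the vertices induces at least a fraction $\delta^2/2$ of the edges.*

### B. The regression instance

Put $q=\lfloor1/(240\Gamma\rho)\rfloor\ge2$, $\eta=1/q$ and $\sigma=\eta/(30\Gamma)$. Then $\eta\le480\Gamma\rho$ and $\sigma\ge8\rho$.

Let $\mathcal Z$ be the affine space of real arrays $\mathbf z=(z_{v,a})$ such that $\sum_az_{v,a}=1$ for every $v$, and
$$\sum_{a\in\pi_{fv}^{-1}(b)}z_{v,a}=\sum_{a\in\pi_{fv'}^{-1}(b)}z_{v',a}\tag{15}$$
for every edge $f=\{v,v'\}$ and every $b\in\mathcal L'$. The indicator of any satisfying labelling lies in $\mathcal Z$. If $\mathcal Z$ is empty or a single point, satisfiability can be decided directly. Otherwise Gaussian elimination gives a parametrization $\mathbf z=\mathbf z^0+\mathbf Z\boldsymbol\theta$, in which $\boldsymbol\theta\in\mathbb R^p$ is a subvector of $\mathbf z$.

For each vertex $v$ and each $\boldsymbol\omega\in[q]^{\mathcal L}$, let $S=\{a:\omega_a=1\}$ and create an observation by
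$$\mathbf x_i^T\boldsymbol\theta=\sum_{a\in S}(\mathbf Z\boldsymbol\theta)_{v,a},\qquad y_i=w_i-\sum_{a\in S}z^0_{v,a}.$$
Repeat all rows equally often, with independent $w_i\sim\mathcal N(0,\sigma^2)$, to reach the desired polynomial sample size. The noise need only be generated to the polynomially many bits that the algorithm reads. The residual at $\boldsymbol\theta$ is $w_i-Z_i$, where $Z_i=\sum_{a\in S}z_{v,a}$.

Call $\boldsymbol\theta$ *acceptable* if $|Z_i|\le\eta/10$ for more than a third of the rows. This can be checked in polynomial time.

### C. Satisfiable instances

Let $\boldsymbol\beta\in\{0,1\}^p$ correspond to a satisfying labelling. Then $Z_i=1$ on exactly an $\eta$ fraction of the rows, and $Z_i=0$ on the others. The data follow (1) with $k_g=\eta n$ and all outliers equal to $-1$. The errors are $\rho$-diffuse by Lemma 1.

With probability at least $2/3$, the assumed algorithm returns an estimate with $|w_i-Z_i|\le\Gamma\sigma$ on at least half of the rows. For large $n$, with probability at least $0.99$, at most $n/10$ rows have $|w_i|>2\sigma$. Since $(\Gamma+2)\sigma\le\eta/10$, the output is acceptable with probability greater than $1/2$.

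### D. Decoding an acceptable vector

Let $\boldsymbol\theta$ be acceptable. For a vertex $v$, put $Y_v=\sum_a\xi_az_{v,a}$ with independent Bernoulli($\eta$) variables $\xi_a$. Call $v$ *good* if $\mathbb P(|Y_v|\le\eta/10)\ge1/6$. At least a sixth of the vertices are good. Put $h=\eta/200$.

**Claim 1.** *A good vertex has a label with $|z_{v,a}|\ge3h$.*

Suppose not. We have $\mathbb EY_v=\eta$. Let $\varsigma^2$ be the variance of $Y_v$. If $\varsigma\le\eta/3$, Chebyshev's inequality bounds $\mathbb P(|Y_v|\le\eta/10)$ by $1/(9\cdot0.81)<1/6$.

If $\varsigma>\eta/3$, the Berry–Esseen theorem [24] shows that the distribution function of $Y_v$ is within $3h/\varsigma\le0.045$ of that of $\mathcal N(\eta,\varsigma^2)$. At distance at least $0.9\eta$ from its mean, any Gaussian density is at most $1/(0.9\eta\sqrt{2\pi e})$. The probability is therefore at most $0.054+0.09<1/6$. Both cases contradict goodness.

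**Claim 2.** *For each $u>0$ there is a finite $D(u)$, depending only on $u$ and $\eta$, such that a good vertex has at most $D(u)$ labels with $|z_{v,a}|\ge u$.*

Suppose there are $m$ such labels. Each corresponding summand of $Y_v$ lies in any given interval of length $u/2$ with probability at most $1-\eta$. By the Kolmogorov–Rogozin inequality [24], $Y_v$ lies in any such interval with probability at most $C/\sqrt{m\eta}$. Covering $[-\eta/10,\eta/10]$ by such intervals gives $1/6\le C(1+\eta/u)/\sqrt{m\eta}$, which proves the claim.

Choose $\zeta=1/(100D(h)^2)$, take the corresponding $\nu$, and then choose $\gamma=1/(400D(h/\nu)^2)$.

Call an edge $f$ *clean* if each endpoint $v$ is good and $\pi_{fv}$ is injective on $\{a:|z_{v,a}|\ge h/\nu\}$. At a good vertex, injectivity fails on at most a $1/800$ fraction of the incident edges. By regularity, the fraction of clean edges is at least $1/72-1/400>1/100$.

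Let $f=\{v,v'\}$ be clean. By Claim 1, pick $a$ with $|z_{v,a}|\ge3h$, and put $b=\pi_{fv}(a)$. The other labels in this fibre contribute less than $h$ in total magnitude. Both sides of (15) thus have magnitude at least $2h$.

At $v'$, the labels in $\pi_{fv'}^{-1}(b)$ of magnitude below $h/\nu$ contribute less than $h$, and there is at most one other label. Hence some $a'$ has $\pi_{fv'}(a')=b$ and $|z_{v',a'}|\ge h$.

Label each good vertex independently and uniformly from $\{a:|z_{v,a}|\ge h\}$. Each clean edge is satisfied with probability at least $D(h)^{-2}$. So some labelling satisfies at least a $\zeta$ fraction of the edges.

The negative label cover instances therefore have no acceptable vector. Running the assumed algorithm and testing its output solves an NP-hard problem with one sided error. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
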